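\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Err}{\mathrm{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret of High-dimensional Contextual Bandits\\ without Sparsity or Benign Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of the linear contextual bandit problem with dense coefficients and arbitrarily many features. The result covers any number of arms $K\le T$, any arm-specific covariance spectra, and any noise level. It is attained by one algorithm that does not know the spectra and allows arbitrary dependence between the contexts of different arms. The algorithm rests on the fact that adaptive sampling can leave only $O(\log T)$ directions of an arm poorly covered, so that optimism is needed in these directions alone. Our bound improves the explore-then-commit bound of Komiyama and Imaizumi by polynomial factors and removes their benign covariance condition. In their first example, a bound of at least $T^{4/5}$ becomes the optimal $K^{1/4}T^{3/4}$.
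\end{abstract}

\section{Introduction}

In the multi-armed bandit problem \citep{robbins}, a learner draws one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. In the contextual version \citep{abe,li}, each arm comes with a vector of $p$ features, on which its reward depends. When $p$ exceeds $T$, learning requires some structure, and the usual choice is sparsity of the coefficients \citep{bastani,hao}.

\citet{ki} showed that decay of the eigenvalues of the context covariance can take the place of sparsity. They analyzed explore-then-commit (EtC) with the minimum-norm interpolator, for covariances that are benign in the sense of \citet{bartlett}. Their regret bound (Theorem 4 there) comes with a lower bound for that algorithm, and with an adaptive version for two families of spectra. They left open an algorithm based on upper confidence bounds, a lower bound for all algorithms, and adaptation to other spectra. \citet{iwazaki} extended EtC to kernel models. \citet{hope} combined EtC with a pointwise estimator, under additional conditions on the covariance and on an initial estimator.\footnote{For Example 1 below, the exponent of $T$ that they state under these conditions is smaller than $3/4$. By Theorem \ref{thm:lower}, no such exponent is attainable uniformly over the model studied here.}

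General-purpose methods do not settle the problem, even if a good regression estimator is available. Reductions to regression \citep{foster,falcon,qin} multiply the prediction error by $\sqrt K$. Running a linear bandit algorithm on $k$ leading features multiplies the truncation error by $\sqrt k$ \citep{lsw}, which gives a trivial bound when the $k$-th eigenvalue is of order $1/k$ or larger. There is a second obstacle. In high dimension, interpolation and principal component regression suffer a bias proportional to the trace of the covariance tail \citep{tsigler,hucker}. In regression with independent samples, this bias can be reduced by a negative ridge penalty \citep{tsigler} or by correcting the empirical eigenvalues \citep{zhao}. A bandit algorithm, however, selects its own samples.

Our contributions are as follows. First, we give an optimistic algorithm that loses neither $\sqrt K$ nor $\sqrt k$, has no dependence on the trace, and adapts to every spectrum (Theorem \ref{thm:upper}). Second, we prove a matching lower bound for all algorithms (Theorem \ref{thm:lower}). Together these answer the three questions above. Table \ref{tab} shows the resulting rates in the two examples of \citet{ki}.

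\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Eigenvalues & \citet{ki} & Minimax regret (this paper)\\
\hline
$j^{-(1+1/T^a)}$, $p=\infty$ & $\max\{K^{\frac23}T^{\frac{2+a}3},\,T^{1-\frac a2}\}$ & $K^{\frac14}T^{\frac34}$\\
$j^{-b}$, $p=T^\gamma$ & $K^{\frac23}T^{\frac{2+\gamma(1-b)}3}$ & $K^{\frac b{2+2b}}T^{\frac{2+b}{2+2b}}+T^{\frac{3+\gamma(1-2b)}4}$\\
\hline
\end{tabular}
\caption{Regret at unit noise level, up to logarithmic factors and capped at $T$. Here $a,b\in(0,1)$. The earlier bound in the second row needs $\max\{\frac2{2-b},\frac1{1-b^2}\}<\gamma<\frac1{1-b}$. Ours holds for all $\gamma>1$.}
\label{tab}
\end{table}

\section{Preliminary}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $\ell=\log T$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$, and $\|x\|_M^2=x^\top Mx$. The $j$-th largest singular value of $M$ is $\sv_j(M)$. The letters $c$ and $C$ denote positive constants that may change between lines and depend only on the parameter $\kappa$ of Assumption \ref{asmp}.

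\subsection{Problem Setup}
We use the model of \citet{ki}. Let $T\ge3$ and $2\le K\le T$. In round $t$, the learner observes centered contexts $X^{(1)}(t),\dots,X^{(K)}(t)\in\R^p$, where $p=\infty$ stands for the space of square-summable sequences. These tuples are i.i.d.\ over rounds, and the dependence within a tuple is arbitrary. The learner draws an arm $I(t)$ and receives
\[
Y(t)=\mu_{I(t)}(t)+\xi(t),\qquad \mu_i(t):=\ip{X^{(i)}(t)}{\theta^{(i)}}.
\]
The coefficients $\theta^{(i)}$ and the covariances $\Sigma^{(i)}$ of the contexts are unknown. The regret is
\[
R(T):=\Ep\sum_{t=1}^T\Big(\max_{i\in[K]}\mu_i(t)-\mu_{I(t)}(t)\Big).
\]
We normalize $\|\theta^{(i)}\|\le1$ and $0<\|\Sigma^{(i)}\|_\op\le1$. The noise level $\sigma\ge0$ is arbitrary, so other known bounds reduce to these by rescaling.

\subsection{Error Function}
For each arm $i$, fix a summable sequence $1=\lambda^{(i)}_1\ge\lambda^{(i)}_2\ge\dots\ge0$ that vanishes after the index $p$. It will bound the eigenvalues of $\Sigma^{(i)}$, and it may depend on $T$. Define
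\begin{align}
\rho^{(i)}_k(n)&:=\lambda^{(i)}_{k+1}+\Big(\frac1n\sum_{j>k}(\lambda^{(i)}_j)^2\Big)^{1/2},\label{eq:rho}\\
\Err(n)^2&:=1\wedge\min_{\substack{k_1,\dots,k_K\ge1\\ k_1+\dots+k_K\le n}}\bigg\{\frac{\sigma^2}{n}\sum_{i=1}^Kk_i+\max_{i\in[K]}\rho^{(i)}_{k_i}(n)\bigg\},\qquad L^*(T):=\sum_{n=1}^T\Err(n).\label{eq:err}
\end{align}
An empty minimum is $+\infty$, so $\Err(n)=1$ for $n<K$. We will show that $L^*(T)$ is the minimax regret up to logarithmic factors.

Here $k_i$ is the number of directions learned for arm $i$. The arms compete for rewards, so the $k_i$ are added. The square root in \eqref{eq:rho} is the cost of finding these directions. It is not added over the arms, because all $K$ contexts are visible in every round. A term of this form also appears in the negative-ridge bound of \citet{tsigler} and in randomized low-rank approximation \citep{hmt}.

\section{Optimism in Uncovered Directions}

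We first describe the features, which use landmarks as in the Nystr\"om method \citep{nystrom}. Given $n$ contexts $X_1,\dots,X_n$ of one arm, let $m=\lfloor c_0n/2\rfloor$ for a small constant $c_0$, and set
\[
\phi(x):=\frac1{\sqrt m}\big(\ip{X_1}{x},\dots,\ip{X_m}{x}\big)^\top,\qquad \widehat\Gamma:=\frac1{n-m}\sum_{t=m+1}^n\phi(X_t)\phi(X_t)^\top.
\]
Let $s_1\ge s_2\ge\cdots$ be the square roots of the eigenvalues of $\widehat\Gamma$, with orthonormal eigenvectors $\psi_j$. The $k$-dimensional feature map is
\begin{equation}\label{eq:feat}
u(x):=\big(\ip{\psi_j}{\phi(x)}/s_j\big)_{j\le k},
\end{equation}
where a coordinate with $s_j=0$ is set to zero. Only inner products between distinct contexts enter $\widehat\Gamma$, which is why the trace plays no role.

The algorithm, which we call \emph{optimism in uncovered directions} (OUD), groups the rounds into steps of two. The odd round adds one context to the \emph{pool} of every arm. The even round adds one \emph{record} $(X,Y)$ to the arm that was drawn. Let $C_1,C_2$ be large constants, and let $N_0$ be the smallest power of two that is at least $C_1\ell$. An arm with fewer than $N_0$ records has index $+\infty$. A new \emph{phase} of an arm starts whenever its number of records reaches some $N\in\{N_0,2N_0,4N_0,\dots\}$. At that moment we do the following for this arm.
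\begin{enumerate}
\item Compute the $s_j$ from its pool. Let $k$ be the smallest minimizer of $\sigma^2k/N+s_{k+1}$ over $1\le k\le N/(C_1\ell)$. Define $u$ by \eqref{eq:feat}, and set $w:=(\sigma^2k/N+s_{k+1})^{1/2}+1/T$.
\item With sums over its $N$ records, set $V:=T^{-2}I+\sum u(X)u(X)^\top$ and $\widehat\beta:=V^{-1}\sum u(X)Y$.
\item Let $P$ project onto the eigenvectors of $V$ with eigenvalues below $N/8$. These are the \emph{uncovered directions}. Set $f(x):=\ip{(I-P)\widehat\beta}{u(x)}$ and $v(x):=Pu(x)$.
\end{enumerate}
During the phase, $f$ is frozen and only the coefficient of $v$ is learned. With sums over the records gained so far in this phase, the index of the arm is
\begin{gather}
\mathrm{UCB}(x):=f(x)+\ip{\widehat\alpha}{v(x)}+C_2\,\ell\,w\big(1+\sqrt N\,\|v(x)\|_{W^{-1}}\big),\label{eq:ucb}\\
W:=T^{-2}I+\sum v(X)v(X)^\top,\qquad \widehat\alpha:=W^{-1}\sum v(X)\big(Y-f(X)\big).\nonumber
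\end{gather}
Algorithm \ref{alg} summarizes the procedure. Given inner products of contexts, it uses only linear algebra on matrices of size at most $T$.

\begin{algorithm}[h]
\caption{Optimism in Uncovered Directions (OUD)}\label{alg}
\begin{algorithmic}
\REQUIRE Budget $T$, noise level $\sigma$.
\FOR{$t=1,\dots,\lceil T/2\rceil$}
\STATE In rounds $2t-1$ and $2t$, draw the arm whose index is largest at its context (the first such arm).
\STATE Add $X^{(i)}(2t-1)$ to the pool of arm $i$, for all $i\in[K]$.
\STATE Add $(X^{(I(2t))}(2t),Y(2t))$ to the records of arm $I(2t)$.
\STATE Update the index of arm $I(2t)$, starting a new phase if one is due.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theory of Optimism in Uncovered Directions}

\subsection{Assumption}
We keep the sub-Gaussian assumption of \citet{ki} and impose no condition on the decay of the eigenvalues.

\begin{assumption}[sub-Gaussianity]\label{asmp}
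For each arm, $X^{(i)}(t)=U^{(i)}(\Lambda^{(i)})^{1/2}Z^{(i)}(t)$, where $\Sigma^{(i)}=U^{(i)}\Lambda^{(i)}(U^{(i)})^\top$ is a spectral decomposition. The entries of $Z^{(i)}(t)$ are independent, with mean zero and variance one, and each entry $Z$ satisfies $\Ep e^{xZ}\le e^{\kappa^2x^2/2}$ for all $x\in\R$, where $\kappa\ge1$. The noise variables are independent of each other and of the contexts, and $\Ep e^{x\xi(t)}\le e^{\sigma^2x^2/2}$ for all $x\in\R$.
\end{assumption}

Let $\mathcal P(\lambda,\sigma)$ be the class of instances that satisfy Assumption \ref{asmp} and in which the $j$-th eigenvalue of $\Sigma^{(i)}$ is at most $\lambda^{(i)}_j$ for all $i$ and $j$.

\subsection{Estimation Error under Adaptive Sampling}
The first lemma shows that the features approximate the reward, and that the observable number $s_{k+1}$ measures the error. We consider one arm and omit its superscript.

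\begin{lemma}[Features]\label{lem:feat}
Suppose Assumption \ref{asmp}. Compute the features from $n\ge C$ independent contexts, and let $\rho_k$ be \eqref{eq:rho} evaluated at the eigenvalues of $\Sigma$. With probability at least $1-e^{-cn}$, the following hold for all $0\le k\le cn$.
\begin{enumerate}
\item[(i)] $c\rho_k\le s_{k+1}\le C\rho_k$.
\item[(ii)] If $k\ge1$ and $s_k>0$, there are $A,\beta,g$ such that a context $X=U\Lambda^{1/2}Z$ satisfies
\[
u(X)=A^\top Z,\qquad \ip{X}{\theta}=\ip{\beta}{u(X)}+\ip gZ,
\]
where $\frac12I\preceq A^\top A\preceq2I$, $\|\beta\|\le\sqrt2$ and $\|g\|^2\le Cs_{k+1}$.
\end{enumerate}
\end{lemma}

An arm may be drawn on only a small fraction of its contexts. The selected contexts can then miss some directions entirely, as happens with Rademacher entries. Analyses of greedy algorithms exclude this by a diversity condition \citep{greedy}. The next lemma shows, without such a condition, that no selection rule can miss many directions.

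\begin{lemma}[Few uncovered directions]\label{lem:cover}
Let $u_t=A^\top Z_t\in\R^k$ for $t\in[T]$, where $k\le T$, $\frac12I\preceq A^\top A\preceq2I$, and the $Z_t$ are i.i.d.\ as in Assumption \ref{asmp}. With probability at least $1-T^{-10}$, we have $\max_t\|u_t\|^2\le Ck\ell$, and for every $S\subset[T]$ with $|S|\ge Ck\ell$, the matrix $\sum_{t\in S}u_tu_t^\top$ has at most $C\ell$ eigenvalues below $|S|/8$.
\end{lemma}

\subsection{Regret Bound}

\begin{theorem}\label{thm:upper}
There are constants $c_0,C_1,C_2$, depending only on $\kappa$, such that for every $\lambda$, every $\sigma\ge0$ and every instance in $\mathcal P(\lambda,\sigma)$, Algorithm \ref{alg} satisfies
\[
R(T)\le C(\log T)^{7/2}\,L^*(T).
\]
The algorithm does not use $\lambda$.
\end{theorem}

\begin{proof}[Proof sketch]
In the covered directions, the error of $\widehat\beta$ has Euclidean norm $\widetilde O(w)$. A new context is independent of this error, so their inner product is also $\widetilde O(w)$, with no factor $\sqrt k$. What remains is a misspecified linear bandit of dimension $O(\ell)$, and a phase costs $\widetilde O(Nw+1)$. A counting argument sums these costs to $\widetilde O(L^*(T))$. The full proof is in Appendix \ref{app:upper}.
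\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\lambda$, every $\sigma\ge0$ and every algorithm, which may know both, there is an instance in $\mathcal P(\lambda,\sigma)$ with
\[
R(T)\ge\frac{c}{\sqrt{\log K}}\max_{n\le T}n\,\Err(n)\ge\frac{c\,L^*(T)}{(1+\log T)\sqrt{\log K}}.
\]
In this instance the noise and the context of each arm are Gaussian. If $\lambda^{(i)}_{j+1}\ge\lambda^{(i)}_j/4$ whenever $\lambda^{(i)}_{j+1}>0$, the eigenvalues of $\Sigma^{(i)}$ can be taken to equal $\lambda^{(i)}$.
\end{theorem}

\begin{proof}[Proof sketch]
There are two constructions. In the first, each round asks the learner to compare a random arm with a reference arm, and the rewards are too few to learn all arms. In the second, the eigenvectors of one arm are randomly rotated, so only the Gram matrix of its contexts is informative. We find a reflection of the current context that preserves this matrix, nearly preserves the distribution, and nearly negates the mean reward. The full proof is in Appendix \ref{app:lower}.
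\end{proof}

\subsection{Examples}
The regret bound of \citet{ki} is $NK+T(B_{N,T}+V_{N,T})^{1/2}$ up to logarithmic factors, optimized over the number $N$ of exploratory draws per arm. Here
\[
B_{N,T}=\lambda_{k^*},\qquad V_{N,T}=\frac{k^*}N+\frac{N\sum_{j>k^*}\lambda_j^2}{(\sum_{j>k^*}\lambda_j)^2},\qquad k^*=\min\Big\{k\ge0:\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}}\ge N\Big\}.
\]

\begin{proposition}\label{prop}
Let $\sigma=1$ and $\lambda^{(i)}_j=\lambda_j$ for all arms. Then $T\Err(T)\le L^*(T)\le2T\Err(T)$, and the following hold.
\begin{enumerate}
\item[(i)] $L^*(T)\le3T(B_{N,T}+V_{N,T})^{1/2}$ for every $N\le T/K$ with $1\le k^*<\infty$.
\item[(ii)] \textbf{Example 1:} If $\lambda_j=j^{-(1+1/T^a)}$ with a fixed $a\in(0,1)$, then $L^*(T)=\Theta(K^{1/4}T^{3/4})$.
\item[(iii)] \textbf{Example 2:} If $\lambda_j=j^{-b}$ for $j\le p=\lfloor T^\gamma\rfloor$, with fixed $b\in(0,1)$ and $\gamma>1$, then
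\[
L^*(T)=\Theta\Big(T\wedge\Big(K^{\frac b{2+2b}}T^{\frac{2+b}{2+2b}}+T^{\frac{3+\gamma(1-2b)}4}\Big)\Big).
\]
\item[(iv)] With $\tau=\sum_j\lambda_j^2/T$, we have $1\wedge(\tau/2)\le\Err(T)^2\le3K\tau^{1/3}$.
\end{enumerate}
\end{proposition}

By (i), Theorem \ref{thm:upper} is never worse than the EtC bound, up to logarithmic factors. In both examples the exponent of $T$ is strictly smaller for all parameters covered by the EtC bound (Appendix \ref{app:comp}). Part (iv) locates the limit of learnability for fixed $K$. The minimax regret is linear if $\sum_j\lambda_j^2=\Omega(T)$, and it is sublinear if $\sum_j\lambda_j^2\le T^{1-\epsilon}$ for a fixed $\epsilon>0$. A benign covariance must meet the stronger requirement $\sum_j\lambda_j=o(T)$.

\begin{remark}[Known covariances]
If the covariances are known, let $u$ consist of the first $k$ whitened principal coordinates, and let $s_j$ be the $j$-th eigenvalue. The proofs of both theorems then apply with the square root in \eqref{eq:rho} deleted. Thus the second term in Example 2 is the price of unknown eigenvectors.
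\end{remark}

\appendix

\section{Limitations}
\begin{itemize}
\item \textbf{Logarithmic factors:} The upper and lower bounds differ by a power of $\log T$. We have not optimized the constants or tested the algorithm numerically.
\item \textbf{Known scales:} The algorithm uses $\sigma$, $\kappa$, and the bounds on $\|\theta^{(i)}\|$ and $\|\Sigma^{(i)}\|_\op$.
\item \textbf{Context distribution:} Lemma \ref{lem:cover} uses the independence of the entries in Assumption \ref{asmp}. The lower bound is a worst case over the dependence between arms, and a particular joint distribution may be easier.
\end{itemize}

\section{Comparison with Explore-then-Commit}\label{app:comp}

\begin{proof}[Proof of Proposition \ref{prop}]
When $\sigma=1$, the cap at one makes the constraint $\sum_ik_i\le n$ redundant. Since $\rho_k(n)$ is nonincreasing in $k$, equal $k_i$ are optimal. Hence
\[
\Err(n)^2=1\wedge\min_{k\ge1}\{Kk/n+\rho_k(n)\}.
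\]
Thus $\Err(n)$ is nonincreasing and $n\Err(n)^2$ is nondecreasing. Summing $\Err(T)\le\Err(n)\le\sqrt{T/n}\,\Err(T)$ over $n\le T$ gives the first claim.

(i) We may assume $V_{N,T}\le1$. Minimality of $k^*$ gives $\sum_{j\ge k^*}\lambda_j<NB_{N,T}$. Therefore
\[
\frac1T\sum_{j>k^*}\lambda_j^2\le\frac1N\sum_{j>k^*}\lambda_j^2\le V_{N,T}B_{N,T}^2\le B_{N,T}^2.
\]
The choice $k=k^*$ yields $\Err(T)^2\le V_{N,T}+2B_{N,T}$, which proves (i). We also get $\sum_j\lambda_j\le N(V_{N,T}+B_{N,T})$, so a benign covariance has trace $o(T)$.

(ii), (iii) Put $b=1$ in Example 1. Only $k\le T/K$ matters, and $\lambda_j=\Theta(j^{-b})$ for $j\le T+1$. Hence the minimum of $Kk/T+\lambda_{k+1}$ is $\Theta((K/T)^{b/(1+b)})$. For $b>1/2$, the square root in \eqref{eq:rho} is $O(k^{-b}\sqrt{k/T})$, and for $b=1/2$ it is $O(\sqrt{\ell/T})$. In both cases it does not change the order, and the second term in (iii) is dominated by the first. For $b<1/2$, it is $\Theta(\sqrt{p^{1-2b}/T})$ uniformly over $k\le T$.

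(iv) If $\Err(T)<1$, the minimizer $k$ gives $\tau\le k/T+\rho_k(T)^2\le2\Err(T)^2$. For the upper bound, we may assume $1/T\le\tau\le1$. Take $k=\lceil\tau^{1/3}T\rceil$. Then $\lambda_{k+1}^2\le\tau T/k\le\tau^{2/3}$, so $\Err(T)^2\le(2K+2)\tau^{1/3}$.
\end{proof}

We now compare the exponents of $T$ in Table \ref{tab}. In Example 1, $\max\{(2+a)/3,1-a/2\}\ge4/5$. In Example 2, let $x=1-\gamma(1-b)$, so that the EtC exponent is $1-x/3$. In its range of validity, $0<x<b/(1+b)$ and $1-\gamma(1-2b)=2x+\gamma-1>2x$. Both of our exponents are therefore below $1-x/2$.

\section{Proofs on Features}

\subsection{Concentration Inequalities}
Let $\bZ$ have $m$ i.i.d.\ rows distributed as $Z^{(i)}(t)$, and let $M\ne0$ be a fixed matrix with $\|M\|_F<\infty$. The matrix deviation inequality of \citet{liaw}, applied to an ellipsoid, states that for $x\ge0$, with probability at least $1-2e^{-x^2}$,
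\[
\sup_{\|y\|\le1}\big|\|\bZ My\|-\sqrt m\|My\|\big|\le C(\|M\|_F+x\|M\|_\op).
\]
Apply it to an orthonormal basis of the range of $M$ with $x=\sqrt{c_0m}$, and to $M$ itself with $x=\sqrt m$. For a small enough $c_0\le1$, each of the following then holds with probability at least $1-2e^{-cm}$:
\begin{align}
&\tfrac12M^\top M\preceq\tfrac1mM^\top\bZ^\top\bZ M\preceq2M^\top M,\quad\text{provided that }\operatorname{rank}M\le c_0m,\label{eq:D1}\\
&\|\bZ M\|_\op\le C(\|M\|_F+\sqrt m\|M\|_\op).\label{eq:D2}
\end{align}
The Hanson--Wright inequality \citep{hw}, applied to the matrix $I_m\otimes MM^\top$, gives
\begin{equation}\label{eq:D3}
\Pr\big(\|\bZ M\|_F^2<\tfrac m2\|M\|_F^2\big)\le2\exp\big(-cm\|M\|_F^2/\|M\|_\op^2\big).
\end{equation}
These bounds are dimension-free. They extend to $p=\infty$ by truncating $M$, because $\Ep\|\bZ(M-M')\|_F^2=m\|M-M'\|_F^2$.

\subsection{Proof of Lemma \ref{lem:feat}}
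The approximation step adapts the range-finder argument of \citet{hmt}. Write $\Lambda=\operatorname{diag}(\nu_1,\nu_2,\dots)$ in nonincreasing order. If $p<\infty$, pad $\Lambda$ with zeros and $Z$ with independent Gaussian entries. Let the rows of $\bZ$ be the $Z$-vectors of the $m$ landmarks, and put $G=\Lambda\bZ^\top/\sqrt m$. Then $\phi(X)=G^\top Z$. The subscripts $\le k$ and $>k$ keep the indicated rows and set the others to zero. Let $F_k^2=\sum_{j>k}\nu_j^2$.

Conditionally on $\bZ$, apply \eqref{eq:D1} to the other $n-m$ contexts and to $M=G$, whose rank is at most $m\le c_0(n-m)$. This gives
\begin{equation}\label{eq:whiten}
\tfrac12G^\top G\preceq\widehat\Gamma\preceq2G^\top G,\qquad\text{and hence}\qquad \sv_j(G)/\sqrt2\le s_j\le\sqrt2\,\sv_j(G).
\end{equation}
Next apply \eqref{eq:D1} to the first $\lfloor c_0m\rfloor$ columns of $\bZ$, and apply \eqref{eq:D2} and \eqref{eq:D3} with $M=\Lambda_{>k}$. For a constant $C_*$ and all $k\le c_0m$, we get
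\begin{equation}\label{eq:three}
G_{\le k}G_{\le k}^\top\succeq\tfrac12\Lambda_{\le k}^2,\qquad \|G_{>k}\|_\op\le C_*\rho_k,\qquad \|G_{>k}\|_F^2\ge\tfrac12F_k^2.
\end{equation}
By a union bound, \eqref{eq:whiten} and \eqref{eq:three} hold with probability at least $1-e^{-cn}$ when $n\ge C$. Let $k+1\le c_0m$ and $k\le n/(8C_*^2)$.

(i) Since $G_{\le k}$ has rank at most $k$, we have $\sv_{k+1}(G)\le C_*\rho_k$. Deleting rows does not increase singular values. Thus \eqref{eq:three} gives $\nu_{k+1}^2\le2\sv_{k+1}(G_{\le k+1})^2\le2\sv_{k+1}(G)^2$ and
\[
\tfrac12F_k^2\le k\|G_{>k}\|_\op^2+m\,\sv_{k+1}(G_{>k})^2\le kC_*^2\rho_k^2+n\,\sv_{k+1}(G)^2.
\]
Consequently $\rho_k^2\le2\nu_{k+1}^2+2F_k^2/n\le8\sv_{k+1}(G)^2+\rho_k^2/2$. Together with \eqref{eq:whiten}, this proves (i).

(ii) Let $\Psi=(\psi_1,\dots,\psi_k)$ and $A=G\Psi\operatorname{diag}(s_1,\dots,s_k)^{-1}$. Then $u(X)=A^\top Z$, and \eqref{eq:whiten} gives $\frac12I\preceq A^\top A\preceq2I$. Let $Q$ project onto the orthogonal complement of the range of $A$. Since $QG\Psi=0$,
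\[
\|QG\|_\op\le\|G(I-\Psi\Psi^\top)\|_\op\le\sqrt2\,s_{k+1}.
\]
By \eqref{eq:three} and (i),
\[
\|Q\Lambda\|_\op\le\sqrt2\|QG_{\le k}\|_\op+\nu_{k+1}\le\sqrt2\big(\|QG\|_\op+\|G_{>k}\|_\op\big)+\nu_{k+1}\le Cs_{k+1}.
\]
Now $\ip X\theta=\ip Zy$ with $y=\Lambda^{1/2}U^\top\theta$ and $\|y\|\le1$. Decompose $y=A\beta+g$ with $g=Qy$. Then $\|\beta\|\le\sqrt2\|A\beta\|\le\sqrt2$, and $\|g\|^2\le\|Q\Lambda^{1/2}\|_\op^2=\|Q\Lambda Q\|_\op\le Cs_{k+1}$. \qed

\subsection{Proof of Lemma \ref{lem:cover}}
Each coordinate of $u_t$ is sub-Gaussian with variance proxy $2\kappa^2$. Hence $\max_t\|u_t\|\le H:=C\sqrt{k\ell}$ with probability at least $1-T^{-10}/2$.

Let $q=\lceil C'\ell\rceil$ for a large constant $C'$. We may assume $q\le k$. Take a $1/(8H)$-net, in operator norm, of the set of $k\times q$ matrices with orthonormal columns. It can be chosen inside this set, with at most $(24H)^{kq}\le e^{Ckq\ell}$ elements. For $Q$ in the net, $\|AQ\|_F^2\ge q/2$ and $\|AQ\|_\op^2\le2$. For a fixed $S$ of size $N$, \eqref{eq:D3} therefore gives
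\begin{equation}\label{eq:net}
\sum_{t\in S}\|Q^\top u_t\|^2\ge Nq/4
\end{equation}
except with probability $2e^{-cNq}$. There are at most $e^{N\ell}$ sets of size $N$. The probability that \eqref{eq:net} fails for some such set and some $Q$ in the net is at most
\[
2\exp(N\ell+Ckq\ell-cNq)\le2e^{-cNq/3},
\]
provided that $q\ge3\ell/c$ and $N\ge3Ck\ell/c$. For large $C'$, the sum over these $N$ is at most $T^{-10}/2$.

On the remaining event, approximation by the net shows that every $Q$ with $q$ orthonormal columns satisfies
\[
\Big(\sum_{t\in S}\|Q^\top u_t\|^2\Big)^{1/2}\ge\frac{\sqrt{Nq}}2-\frac{\sqrt N}8\ge\frac38\sqrt{Nq}>\sqrt{Nq/8}.
\]
If $q$ eigenvalues were below $N/8$, their eigenvectors would contradict this. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Ridge Regression with Misspecification}
Let $x_1,x_2,\dots$ be vectors such that $x_t$ is determined before the $\sigma$-sub-Gaussian noise $\xi_t$ is drawn, and let $M_t=T^{-2}I+\sum_{j\le t}x_jx_j^\top$. Theorem 1 of \citet{oful} states that, with probability at least $1-T^{-10}$, for all $t$,
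\begin{equation}\label{eq:self}
\Big\|\sum_{j\le t}x_j\xi_j\Big\|_{M_t^{-1}}^2\le\sigma^2\big(\log\det(T^2M_t)+20\ell\big).
\end{equation}
Their Lemma 11 states that
\begin{equation}\label{eq:pot}
\sum_{j\le t}\Big(1\wedge\|x_j\|_{M_{j-1}^{-1}}^2\Big)\le2\log\det(T^2M_t).
\end{equation}
Suppose that $t\le T$, that $\|x_j\|^2\le CT\ell$, and that the $x_j$ span at most $d\ge1$ dimensions. Then $\log\det(T^2M_t)\le Cd\ell$. Suppose also that $y_j=\ip\beta{x_j}+b_j+\xi_j$ with $|b_j|\le\eta$ and $\|\beta\|\le\sqrt2$. Since $\|\sum_jx_jb_j\|_{M_t^{-1}}\le\eta\sqrt t$, inequality \eqref{eq:self} implies
\begin{equation}\label{eq:ridge}
\Big\|M_t^{-1}\sum_{j\le t}x_jy_j-\beta\Big\|_{M_t}\le\frac{\sqrt2}T+\eta\sqrt t+C\sigma\sqrt{d\ell}.
\end{equation}
This way of handling misspecification is standard \citep{lsw}.

\subsection{High-probability Confidence Bound}
If $T$ is odd, add one round, which does not decrease the regret. The two rounds of a step use the same indices, and their contexts are identically distributed and independent of earlier steps. They therefore have the same expected regret, and it suffices to treat the even rounds.

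For large $C_1$, the conclusion of Lemma \ref{lem:feat} holds for all arms and all pool sizes $n\ge C_1\ell$, except with probability $T^{-10}$. Condition on the contexts of all odd rounds, and assume this event. This does not change the distribution of the contexts and noise in even rounds.

A phase with $N$ records has pool size $n\ge N$, so its $k$ is in the range of Lemma \ref{lem:feat}. Moreover $s_k>0$: we have $s_1>0$ by part (i), and if $s_k=0$ with $k\ge2$, then $k$ is not the smallest minimizer. Hence every feature map in use belongs to a fixed list of at most $T^3$ maps, indexed by the arm, $n$ and $k$, to which part (ii) applies. By union bounds, the following hold except with probability $CT^{-7}$.
\begin{enumerate}
\item[(A)] In every even round, $\max_i|\mu_i(t)|\le C\sqrt\ell$.
\item[(B)] For every map in the list, $|\ip gZ|\le C\sqrt{\ell s_{k+1}}$ in every even round. The conclusion of Lemma \ref{lem:cover} holds for its values in the even rounds, and \eqref{eq:self} holds for its values on the records of its arm.
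\item[(C)] For every phase, let $\Delta=(I-P)(\beta-\widehat\beta)$. In every later even round, whether or not the arm is drawn, $|\ip\Delta{u(X)}|\le C\sqrt\ell\|\Delta\|$. Also, \eqref{eq:self} holds for the values of $v$ on the records of the phase.
\end{enumerate}
For (C), note that the $j$-th phase of an arm starts at a stopping time, at which $\Delta$, $u$ and $v$ are determined. Since $\Ep\max_i\mu_i(t)^2\le K\le T$, the Cauchy--Schwarz inequality shows that all exceptional events together contribute at most $C$ to the regret. We assume (A)--(C) from now on.

Fix a phase. By (B), \eqref{eq:ridge} and the definition of $w$,
\[
\|\widehat\beta-\beta\|_V\le\sqrt2/T+C\sqrt{N\ell s_{k+1}}+C\sigma\sqrt{k\ell}\le Cw\sqrt{N\ell}.
\]
As $V\succeq(N/8)(I-P)$, we obtain $\|\Delta\|\le Cw\sqrt\ell$. Throughout the phase, the mean reward of the arm is therefore
\begin{equation}\label{eq:reduced}
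\ip X\theta=f(X)+\ip{P\beta}{v(X)}+e,\qquad |e|=|\ip\Delta{u(X)}+\ip gZ|\le C\ell w.
\end{equation}
Since $N\ge C_1k\ell$, Lemma \ref{lem:cover} gives $\operatorname{rank}P\le C\ell$. The phase gains at most $N$ records, and $\sigma\le w\sqrt N$. Applying \eqref{eq:ridge} to \eqref{eq:reduced} gives
\[
\|\widehat\alpha-P\beta\|_W\le\sqrt2/T+C\ell w\sqrt N+C\sigma\ell\le C\ell w\sqrt N.
\]
For large $C_2$, the index \eqref{eq:ucb} thus satisfies, in every even round of the phase,
\begin{equation}\label{eq:conf}
0\le\mathrm{UCB}(X)-\ip X\theta\le2C_2\,\ell\,w\big(1+\sqrt N\|v(X)\|_{W^{-1}}\big).
\end{equation}

\subsection{Regret of a Phase}
All indices are upper bounds on the mean rewards. Hence the regret of an even round is at most the right side of \eqref{eq:conf} for the arm drawn, if that arm has a finite index. By (A), it is always at most $C\sqrt\ell$.

Over the records of one phase, \eqref{eq:pot} gives $\sum(1\wedge\|v(X)\|_{W^{-1}}^2)\le C\ell^2$. At most $C\ell^2$ records have $\|v(X)\|_{W^{-1}}>1$, and they cost $C\ell^{5/2}$ in total. Over the other records, $\sum\|v(X)\|_{W^{-1}}\le C\ell\sqrt N$ by Cauchy--Schwarz. The records of the phase therefore cost at most $C\ell^2N(1\wedge w)+C\ell^{5/2}$.

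There are at most $CK\ell$ phases, and their values of $N$ sum to at most $2T$. The first $N_0$ records of all arms cost at most $CK\ell^{3/2}$. With $\bar w:=1\wedge(w-1/T)$, the total over the even rounds is at most
\begin{equation}\label{eq:total}
CK\ell^{7/2}+C\ell^2\sum_{\text{phases}}N\bar w.
\end{equation}

\subsection{Summation over Phases}
List the value $\bar w$ of each phase $N$ times. We claim that for some integer $M$ with $2\le M\le C\ell$, and for every $n\in[T]$, at most $Mn$ entries exceed $C\Err(n)$.

This is clear if $\Err(n)=1$. Otherwise, let $(k_i)$ attain the minimum in \eqref{eq:err}, and put $D=\sum_ik_i\le n$. Consider a phase of arm $i$ that starts with pool size at least $n$ and has $N\ge C_1\ell k_in/D$. Then $k_i$ is an admissible value of $k$. By Lemma \ref{lem:feat}(i),
\[
\bar w^2\le\sigma^2k_i/N+s_{k_i+1}\le\sigma^2D/n+C\rho^{(i)}_{k_i}(n)\le C\Err(n)^2.
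\]
It remains to count the entries of the other phases, using that $N$ doubles from one phase to the next. When the pool size is below $n$, there are fewer than $n$ records in total, so the phases started by then give at most $2n$ entries. The phases with $N<C_1\ell k_in/D$ give at most $\sum_i2C_1\ell k_in/D=2C_1\ell n$ entries. This proves the claim.

Sort the list in decreasing order. It has at most $2T$ entries, and those in positions $Mn+1,\dots,M(n+1)$ are at most $C\Err(n)$. Hence $\sum N\bar w\le M+CML^*(T)$. Finally, $L^*(T)\ge K-1\ge K/2$. Substituting both bounds into \eqref{eq:total} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The second inequality follows from $\sum_{n\le T}1/n\le1+\log T$. For the first, fix $n\le T$ with $r:=\Err(n)^2>0$. Let $k_i\ge1$ be the number of indices $j$ with $\lambda^{(i)}_j\ge r/4$. At least one of the following holds:
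\[
\text{(a) }\sum_ik_i>n,\qquad\text{(b) }\frac{\sigma^2}n\sum_ik_i\ge\frac r4,\qquad\text{(c) }\sum_{j>k_i}(\lambda^{(i)}_j)^2\ge\frac{nr^2}4\ \text{ for some }i.
\]
Otherwise $(k_i)$ would be feasible in \eqref{eq:err} with value below $r/4+r/4+r/2=r$.

In each case we construct a prior on $\mathcal P(\lambda,\sigma)$, with $N(0,\sigma^2)$ noise. We show that the expected regret is at least $c\sqrt{r/\log K}$ in every round $t$ with $t-1\le c_1n$, where $c_1\in(0,1)$ is a small absolute constant. There are between $c_1n$ and $n$ such rounds, and all other rounds have nonnegative regret. This proves the theorem.

\subsection{Cases (a) and (b): Many Coefficients}

\noindent\textbf{Construction.}
Relabel the arms so that $k_K$ is smallest, and put $D=\sum_{i<K}k_i\ge\frac12\sum_ik_i$. In each round, draw a standard Gaussian sequence $z$ and an independent $J\in[K-1]$ with $\Pr(J=i)=k_i/D$. We may reveal both to the learner. Set $Z^{(i)}=z$ for $i\in\{J,K\}$ and $Z^{(i)}=-z$ for the other arms. With $\Lambda^{(i)}=\operatorname{diag}(\lambda^{(i)})$, the context $X^{(i)}=(\Lambda^{(i)})^{1/2}Z^{(i)}$ is Gaussian with covariance $\Lambda^{(i)}$.

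For $i<K$, let the $\omega_i$ be independent, each uniform on the unit sphere of the first $k_i$ coordinates. Let $s=\delta\sqrt{r/\log K}$ for a small absolute constant $\delta$, and set
\[
\theta^{(K)}=e_1/2,\qquad \theta^{(i)}=e_1/2+s(\Lambda^{(i)})^{-1/2}\omega_i\quad(i<K).
\]
Then $\|\theta^{(i)}\|\le1/2+2s/\sqrt r\le1$.

\medskip\noindent\textbf{Regret of a round.}
Let $\Delta=s\ip{\omega_J}z$ and $M=s\max_{i<K}|\ip{\omega_i}z|$. Arms $K$ and $J$ have means $z_1/2$ and $z_1/2+\Delta$. Every other arm has mean at most $-z_1/2+M$. The regret of the round is therefore at least
\begin{equation}\label{eq:round}
\mathbf 1\{z_1\ge1\}\big(\Delta_+-\Delta\mathbf 1\{I(t)=J\}\big)-(M-1)_+.
\end{equation}
The variable $\Delta/s$ is standard Gaussian, so $\Pr(|\Delta|\le s/10)\le0.08$, while $\Pr(z_1\ge1)\ge0.15$. By symmetry of the prior,
\[
\Ep[\mathbf 1\{z_1\ge1\}\Delta_+]=\tfrac12\Ep[\mathbf 1\{z_1\ge1\}|\Delta|]\ge s/300.
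\]
Since $r\le1$, a Gaussian tail bound gives $\Ep(M-1)_+\le Kse^{-1/(2s^2)}\le s/1000$ for small $\delta$.

Let $\bar\omega_i$ be the posterior mean of $\omega_i$ given the history $\mathcal H$ of the first $t-1$ rounds. Given $\mathcal H$, the triple $(z,J,I(t))$ is independent of $\omega=(\omega_i)_{i<K}$. Hence
\[
\Ep[\mathbf 1\{z_1\ge1,I(t)=J\}\Delta]\le s\,\Ep|\ip{\bar\omega_J}z|\le s\sqrt{S/D},\qquad S:=\sum_{i<K}k_i\Ep\|\bar\omega_i\|^2.
\]
It suffices to show $S\le10^{-6}D$, for then \eqref{eq:round} has expectation at least $s/1000$.

\medskip\noindent\textbf{Case (b).}
Comparing even moments with those of a Gaussian gives $\Ep e^{\ip y{\omega_i}}\le e^{\|y\|^2/(2k_i)}$. Apply the Donsker--Varadhan inequality to the function $\omega\mapsto\sum_ik_i\ip{\bar\omega_i}{\omega_i}$. It shows that the Kullback--Leibler divergence of the posterior from the prior is at least $\frac12\sum_ik_i\|\bar\omega_i\|^2$. Thus $S$ is at most twice the mutual information between $\omega$ and $\mathcal H$.

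This information is at most the average divergence of the law of $\mathcal H$ given $\omega$ from its law when $s=0$. By the chain rule, that average is at most $(t-1)\Ep M^2/(2\sigma^2)$. Since $\Ep M^2\le Cs^2\log K=C\delta^2r$, we obtain $S\le C\delta^2nr/\sigma^2\le8C\delta^2D$. A small $\delta$ gives the claim.

\medskip\noindent\textbf{Case (a).}
Add the past noise variables to $\mathcal H$. By Jensen's inequality, this does not decrease $S$. The learner then knows $\Pi_i\omega_i$, where $\Pi_i$ projects onto the span of the vectors $(z_1,\dots,z_{k_i})$ from the rounds in which arm $i$ was drawn.

Conditionally on the history, the joint law of the residuals $(I-\Pi_i)\omega_i$ is invariant under separate orthogonal transformations of the spaces $\ker\Pi_i\subset\R^{k_i}$. Indeed, this holds for the prior. It is preserved when one component of one residual is revealed, along a direction that depends only on the history and on fresh randomness. In particular $\bar\omega_i=\Pi_i\omega_i$.

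Let $N_i$ be the number of draws of arm $i$ before round $t$. By the invariance, a draw made when $\operatorname{rank}\Pi_i=j\le k_i/2$ raises $k_i\|\Pi_i\omega_i\|^2$ by at most $k_i/(k_i-j)\le2$ in conditional expectation. Draws at higher rank occur only if $N_i>k_i/2$, and they add at most $k_i<2N_i$ in total. Hence $S\le4\sum_i\Ep N_i\le4c_1n\le8c_1D$. A small $c_1$ gives the claim.

\subsection{Case (c): Unknown Eigenvectors}

\noindent\textbf{Construction.}
Let $i$ be the arm in (c). Lower its eigenvalue $\lambda^{(i)}_{k_i}$ to $\nu:=r/4$. Take a finite block of consecutive eigenvalues $\nu=\nu_1\ge\nu_2\ge\dots\ge\nu_d$ that starts with this one and satisfies
\begin{equation}\label{eq:block}
F^2:=\sum_{j=2}^d\nu_j^2\ge n\nu^2.
\end{equation}
This is possible by (c). Under the ratio condition of the theorem, we leave the spectrum unchanged and start the block at $\nu:=\lambda^{(i)}_{k_i+1}\in[r/16,r/4)$. The later eigenvalues then have squares summing to at least $3nr^2/16$, so \eqref{eq:block} can again be met.

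Write $\Lambda=\operatorname{diag}(\nu_1,\dots,\nu_d)$, and let $O$ be a Haar-distributed orthogonal $d\times d$ matrix. On the block, the context of arm $i$ is $O\Lambda^{1/2}z(t)$ with $z(t)\sim N(0,I_d)$, and its coefficient vector is $Oe_1$. All other coordinates, of this arm and of the other arms, are independent Gaussians with the prescribed variances and have zero coefficients. Thus $\mu_i(t)=\sqrt\nu\,z_1(t)$, and all other arms have mean zero.

\medskip\noindent\textbf{Reduction to the Gram matrix.}
Let $m=t-1\le c_1n$, let $\bZ$ have the rows $z(1),\dots,z(m)$, and write $z=z(t)$. Put $\pi(z)=\Pr(I(t)=i\mid\bZ,z)$. The action is a function of the block contexts up to round $t$, the first column of $\bZ$, and independent randomness. Two tuples of vectors with the same Gram matrix differ by an orthogonal map. By invariance of the Haar measure, for fixed $\bZ$ the value $\pi(z)$ therefore depends only on $\bZ\Lambda z$ and $z^\top\Lambda z$. Given $\bZ$, the expected regret of the round is $\sqrt\nu\,\Ep\varphi(z)$, where
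\[
\varphi(z):=(z_1)_+(1-\pi(z))+(-z_1)_+\pi(z).
\]

\noindent\textbf{A direction that the past does not detect.}
We claim that with probability at least $1/2$ over $\bZ$, there is a vector $h\perp e_1$ with $\|h\|\le1/20$ and $\bZ\Lambda(e_1+h)=0$. If $m=0$, take $h=0$. Otherwise, let $\zeta$ be the first column of $\bZ$, and let $G$ consist of the last $d-1$ columns of $\bZ\Lambda$.

For a unit vector $x\in\R^m$, the variable $\|G^\top x\|^2$ has the law of $\sum_{j\ge2}\nu_j^2g_j^2$ with independent standard Gaussian $g_j$. By Bernstein's inequality and \eqref{eq:block}, it is within $F^2/4$ of $F^2$ except with probability $2e^{-cn}$. A union bound over a $1/4$-net of size $9^m$ gives $\|GG^\top-F^2I\|_\op\le F^2/2$ with probability at least $3/4$, when $c_1$ is small. Markov's inequality gives $\|\zeta\|^2\le4m$ with probability at least $3/4$. On both events, let the last $d-1$ coordinates of $h$ be $-\nu G^\top(GG^\top)^{-1}\zeta$. This solves the equation, and $\|h\|^2\le8m\nu^2/F^2\le8c_1$. The claim follows for small $c_1$.

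\medskip\noindent\textbf{Reflection.}
Fix such $\bZ$ and $h$, and define
\[
x=e_1+h,\qquad y=\frac{\Lambda x}{x^\top\Lambda x},\qquad H=I-2xy^\top.
\]
Then $\bZ\Lambda H=\bZ\Lambda$ and $H^\top\Lambda H=\Lambda$, so $\pi(Hz)=\pi(z)$. Since $\Lambda\preceq\nu I$,
\[
\|y\|^2\le\frac\nu{x^\top\Lambda x}=y_1,\qquad \frac1{1+\|h\|^2}\le y_1\le1,\qquad \|e_1-y\|^2\le1-y_1\le\|h\|^2.
\]
As $y^\top x=1$, we have $\det H=-1$. The Kullback--Leibler divergence of the law of $Hz$ from that of $z$ is therefore
\[
\tfrac12(\|H\|_F^2-d)=2(\|x\|^2\|y\|^2-1)\le2\|h\|^2.
\]
By Pinsker's inequality, their total variation distance is at most $\|h\|\le0.05$.

Moreover, $z_1+(Hz)_1=2\ip{e_1-y}z$ has variance at most $4\|h\|^2\le0.01$. By Chebyshev's inequality, the event that $|z_1|\ge1$ and $|z_1+(Hz)_1|\le1/2$ has probability at least $0.3-0.04=0.26$. On this event, $z_1$ and $(Hz)_1$ have opposite signs and absolute values at least $1/2$. Since $\pi(Hz)=\pi(z)$, it follows that $\varphi(z)+\varphi(Hz)\ge1/2$. The same inequality holds for $\bar\varphi=\varphi\wedge\frac12$, which takes values in $[0,\frac12]$. Hence
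\[
2\Ep\bar\varphi(z)\ge\Ep[\bar\varphi(z)+\bar\varphi(Hz)]-\frac{0.05}2\ge\frac{0.26-0.05}2>0.1.
\]
Averaging over $\bZ$, the expected regret of round $t$ is at least $\sqrt\nu/40\ge\sqrt r/160$. This completes the proof. \qed

\end{document}
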